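# Deciding Convergence of Synchronous Gaussian Belief Propagation from Uninformative Messages Is PSPACE-Hard Under General Pairwise Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence of synchronous Gaussian belief propagation (BP) does not depend on the pairwise factorization, provided that the initial message precisions are large enough for that factorization. It is then characterized by a semidefinite program and a spectral radius. The usual uninformative initial messages need not meet this requirement. We prove that deciding convergence from uninformative messages is PSPACE-hard, where a run that meets a divergent message integral counts as not converging. Hardness holds for scalar models of bounded degree whose information matrix is symmetric, strictly diagonally dominant and has condition number below 11, with factors exponentially close to a convex decomposition. A version of the problem that tolerates small errors in every precision update is PSPACE-complete. The hard instances have an exponentially small margin of diagonal dominance, and the error-tolerant problem is solvable in polynomial time when the relative margin is inverse polynomial. Hence, unless P = PSPACE, the initialization requirement in the existing theory cannot be replaced by an exact condition that is verifiable in polynomial time.

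**Keywords:** Gaussian belief propagation, convergence analysis, pairwise factorization, initialization, PSPACE-completeness

## 1. Introduction

Gaussian belief propagation (BP) estimates the marginals of a Gaussian distribution by passing messages along the edges of a graph. When it converges, its means are exact (Weiss and Freeman, 2000). On graphs with loops it can fail, so one would like to decide from the input whether it will converge.

The classical sufficient conditions are diagonal dominance (Weiss and Freeman, 2000), walk-summability (Malioutov et al., 2006) and convex decomposition (Moallemi and Van Roy, 2009). Su and Wu (2014, 2015) obtained necessary and sufficient conditions for initial messages in prescribed sets. For linear Gaussian models, Du et al. (2018) treated all positive semidefinite initial precisions. More recently, Watanabe (2026) described the fixed points in detail. In particular, a walk-summable model has exactly one fixed point with positive definite local beliefs.

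Li and Wu (2019) gave a common treatment of all quadratic pairwise factorizations. They assume that the initial message precisions satisfy $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$, where $\boldsymbol\gamma$ collects the diagonal coefficients of the pairwise factors. Under this assumption, synchronous convergence is decided by a semidefinite program (SDP) and a spectral radius, and diagonal dominance suffices for every factorization. They also observe that the usual choice $\boldsymbol\alpha^{(0)}=\mathbf 0$ can fail. A complete theory would therefore say exactly which factorizations converge from $\boldsymbol\alpha^{(0)}=\mathbf 0$. An efficient answer looks plausible, because the precision update is monotone and concave, and so the factorizations of a given Gaussian for which all messages exist form a convex set.

We show that the question is PSPACE-hard. This holds for sparse, well-conditioned, diagonally dominant matrices, on which convergence from $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$ is automatic. It also holds for factorizations exponentially close to a convex decomposition, for which convergence from $\boldsymbol\alpha^{(0)}=\mathbf 0$ is automatic. For a version that allows rounding errors, we prove a matching upper bound. We know of no earlier NP-hardness or PSPACE-hardness result for this question.

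The closest lower bounds concern other dynamics. PSPACE-hardness is known for majority networks (Goles et al., 2016; Chistikov et al., 2020), for Boolean systems on acyclic graphs (Rosenkrantz et al., 2021) and for exact Bayesian opinion exchange (Hązła et al., 2019). Balaji et al. (2019) proved hardness for value iteration, which is also a monotone convex recursion. We borrow standard devices from this literature: pairs of complementary signals, clocks, an alarm, and an acyclic Boolean system as the starting point. The new steps are a simulation by reciprocal functions that stays accurate for exponentially many steps, and its realization inside a symmetric, diagonally dominant Gaussian model.

*Notations:* Vectors and matrices are bold, and inequalities between vectors hold entrywise. Adding a scalar to a vector adds it to every entry. The neighbors of node $i$ form the set $\mathcal B_i$. For a bit $y$ we write $\bar y=1-y$, and we call $y$ and $\bar y$ literals. All input numbers are rational and written in binary.

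## 2. Pairwise Factorizations and Belief Propagation

Section 2.1 recalls the general factorization of Li and Wu (2019). Section 2.2 gives the precision recursion and defines convergence.

### 2.1. Factorizations of a Gaussian Model

Consider a Gaussian density on $\mathbb R^n$ with information matrix $\mathbf J\succ\mathbf 0$. Distinct nodes $i$ and $j$ are neighbors if $J_{ij}\ne0$. A general pairwise factorization, called $\mathbb F_5$ by Li and Wu (2019), has one factor for each node and each edge:

$$f_i\propto\exp\{-\tfrac12\phi_ix_i^2+\psi_ix_i\},\qquad f_{ij}\propto\exp\{-\tfrac12\gamma_{ij}x_i^2-\tfrac12\gamma_{ji}x_j^2-J_{ij}x_ix_j+\kappa_{ij}x_i+\kappa_{ji}x_j\},\tag{1}$$

where $\phi_i+\sum_{j\in\mathcal B_i}\gamma_{ij}=J_{ii}$. Its quadratic part is specified by $\mathbf J$ and an arbitrary vector $\boldsymbol\gamma$. The linear coefficients can be arbitrary in all our results.

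The factorization is a *convex decomposition* if $\phi_i>0$, $\gamma_{ij}>0$ and $\gamma_{ij}\gamma_{ji}\ge J_{ij}^2$ for all nodes and edges. We write

$$\delta=\min_i\Big(J_{ii}-\sum_{j\in\mathcal B_i}|J_{ij}|\Big),\qquad J_{\max}=\max_iJ_{ii}.$$

The matrix $\mathbf J$ is strictly diagonally dominant when $\delta>0$.

### 2.2. Gaussian Belief Propagation from Uninformative Messages

Scheduling is synchronous throughout. Let $\alpha^{(l)}_{j\to i}$ be the precision of the message from $j$ to $i$ at iteration $l$, and put $q^{(l)}_{j\to i}=\alpha^{(l)}_{j\to i}-\gamma_{ij}$. The update (Li and Wu, 2019, Equation 34) is $\mathbf q^{(l+1)}=F(\mathbf q^{(l)})$, where

$$F(\mathbf q)_{j\to i}=-\frac{J_{ij}^2}{p_{j\to i}},\qquad p_{j\to i}=J_{jj}+\sum_{k\in\mathcal B_j\setminus i}q_{k\to j}.\tag{2}$$

We call $p_{j\to i}$ a cavity precision. The belief at node $i$ has precision $\nu_i=J_{ii}+\sum_{j\in\mathcal B_i}q_{j\to i}$. Uninformative initial messages correspond to

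$$q^{(0)}_{j\to i}=-\gamma_{ij},\qquad\text{so that}\qquad\nu_i^{(0)}=\phi_i.\tag{3}$$

Choosing a factorization is thus the same as choosing a starting point for (2), as Moallemi and Van Roy (2009) observed.

The integral defining the next message is finite exactly when $p_{j\to i}>0$. A run *breaks down at iteration $l$* if some $p^{(l)}_{j\to i}\le0$. As in Li and Wu (2019, Appendix B), the next message is then undefined. BP *converges* if it never breaks down, its belief means converge, and its belief variances converge to positive limits. The domain of $F$, where all cavity precisions are positive, is convex and upward closed. On it, $F$ is nondecreasing and concave.

We use one published convergence theorem.

**Fact** (Moallemi and Van Roy, 2009, Theorems 1 and 2). *Suppose that $\mathbf J$ has a convex decomposition with parameters $\boldsymbol\gamma'$. For every factorization with $\boldsymbol\gamma\le\boldsymbol\gamma'$, BP converges from uninformative messages, and the limiting means are exact.*

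To model finite precision, call a sequence a *$\sigma$-run* if it starts at (3) and satisfies $\|\mathbf q^{(l+1)}-F(\mathbf q^{(l)})\|_\infty\le\sigma$ for as long as it has not broken down. The exact run is a $\sigma$-run for every $\sigma\ge0$.

## 3. Complexity of Convergence Under General Pairwise Factorization

The *robust convergence problem* takes a factorization (1) and a tolerance $\sigma>0$. The input is promised to satisfy one of the following, and the task is to decide which.

- **Yes:** BP converges from uninformative messages, and no $\sigma$-run breaks down.
- **No:** Every $\sigma$-run breaks down.

Any exact test for convergence solves this problem.

**Theorem 1** ***(Complexity of convergence)*** *The robust convergence problem is PSPACE-complete. It remains PSPACE-hard for factorizations with all of the following properties:*

*(a) $\mathbf J$ has nonnegative entries, is strictly diagonally dominant, and has condition number below $11$;*

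*(b) every node has at most $50$ neighbors;*

*(c) $\phi_i>0$, $\gamma_{ij}>0$ and $\gamma_{ij}\gamma_{ji}\ge(1-2^{-n})J_{ij}^2$ for all nodes and edges.*

*In particular, deciding whether synchronous Gaussian BP converges from uninformative messages is PSPACE-hard on this class.*

**Proof** See Appendix E. ∎

By (a) and Li and Wu (2019, Corollary 7), BP converges on all these instances whenever $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$. If the factor $1-2^{-n}$ in (c) is replaced by $1$, the Fact shows that BP always converges from uninformative messages. An exponentially small relaxation of convexity therefore turns a trivial question into a PSPACE-hard one.

The next result explains why the hard instances have a very small margin $\delta$. We also use it to prove convergence in the Yes instances.

**Proposition 2** ***(A large margin gives a quick decision)*** *Let $\delta>0$ and $0<\sigma\le\delta/n$, and suppose that no $\sigma$-run breaks down. Then every $(\sigma/2)$-run satisfies $q^{(l)}_{j\to i}\ge-|J_{ij}|-\delta/n$ on all edges whenever*

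$$l\ge2+\frac{3nJ_{\max}}{\delta}\ln\frac{2J_{\max}}{\sigma},\tag{4}$$

*and BP converges with exact means. For strictly diagonally dominant $\mathbf J$, the robust convergence problem is solvable in time polynomial in the input length and $J_{\max}/\delta$.*

**Proof** See Appendix A. ∎

## 4. Simulating a Computation with Message Precisions

We reduce from the truth of a quantified Boolean formula $\Phi$, which is PSPACE-complete (Stockmeyer and Meyer, 1973). Let $\Phi$ have $m\ge2$ variables, and put

$$T=2^m-1,\qquad\theta=\frac1{8T}.$$

The reduction has three steps. The first produces a Boolean system in which the only feedback is from a bit to itself. A *cascade* consists of bits $y_1,\dots,y_N$, their initial values, and updates

$$y_k(t+1)=a_k(t)\,y_{s(k)}(t)+b_k(t)\,\bar y_{s(k)}(t).\tag{5}$$

Here $s(k)\le k$, and each of $a_k,b_k$ is $0$, $1$ or a literal of index less than $k$. Hardness of reachability for acyclic systems of this kind is known (Rosenkrantz et al., 2021). We prove the particular form that we need.

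**Lemma 3** *From $\Phi$ one can construct in polynomial time a cascade in which each bit is read by at most three updates, $y_N(t)=0$ for $t<T$, and the following holds. If $\Phi$ is true, then $y_N(T)=1$. If $\Phi$ is false, then $y_N(t)=0$ for all $t$.*

**Proof** See Appendix B. ∎

The second step passes to a directed analogue of (2). A *reciprocal network* has a finite set $\mathcal U$ of units, initial values $D_v(0)$, and updates

$$D_v(t+1)=K_v-\sum_{u\in\mathcal U}\frac{w_{uv}}{D_u(t)},\qquad w_{uv}\ge0.\tag{6}$$

There is an arc $u\to v$ when $w_{uv}>0$. A concave function cannot have the flat-steep-flat shape that normally removes errors from a digital signal. We instead make each bit amplify its own error by at most $1+4\theta$ per step. Since a cascade has no other feedback, the total amplification over $T$ steps is only singly exponential in the size of $\Phi$.

**Lemma 4** *From $\Phi$ one can construct in polynomial time a rational reciprocal network, a unit $v_*$ with an outgoing arc, and a rational $\xi>0$, with the following properties.*

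*(i) In-degrees are at most $12$ and out-degrees are at most $37$.*

*(ii) $K_v\ge\theta/2$ and $D_v(t)\ge\theta/2$ for all $v$ and all $t<T$. If $\Phi$ is false, this holds for all $t$.*

*(iii) Suppose that $\Phi$ is true. Let the numbers $\widetilde D_v(t)$, $0\le t\le T$, be positive for $t<T$ and satisfy*

$$\widetilde D_v(0)\le D_v(0)+\xi,\qquad\widetilde D_v(t+1)\le K_v-\sum_u\frac{w_{uv}}{\widetilde D_u(t)}+\xi.\tag{7}$$

*Then $\widetilde D_{v_*}(T)\le-1/2$.*

**Proof** See Appendix C. ∎

The third step realizes (6) by BP. The obstacle is the symmetry of $\mathbf J$, which makes every edge carry influence in both directions. We separate the directions in time. Each unit is represented by five nodes, and each of these is attached to its own clock. The clock supplies a precision close to $K_v$ at one iteration in five, and a very large precision at the other four. Backward messages then arrive only when they have almost no effect.

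Each clock is a ring of five nodes. On an isolated diagonally dominant ring, the update along either direction has an attracting and a repelling fixed point. We start one direction near each of them. Together the two fixed-point messages cancel the diagonal entry of $\mathbf J$ exactly, so the belief precision consists only of the deviations from them. When the margin of the ring is small, these deviations circulate almost unchanged for exponentially many iterations.

**Lemma 5** ***(Symmetric realization)*** *From $\Phi$ one can construct in polynomial time a factorization satisfying (a)–(c) and a rational $\sigma$ with $0<\sigma\le\delta/n$, such that:*

*(i) if $\Phi$ is false, no $\sigma$-run breaks down, and all belief precisions stay positive;*

*(ii) if $\Phi$ is true, every $\sigma$-run has positive belief precisions at iterations $0,\dots,T-1$ and breaks down at iteration $T$.*

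**Proof** See Appendix D. ∎

## 5. Consequences for Convergence Conditions and the Pairwise Linear Gaussian Model

Theorem 1 limits the form that an exact convergence condition can take. Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the real feasibility of polynomial equations and inequalities. It is contained in PSPACE (Canny, 1988), and it contains SDP feasibility.

**Corollary 6** ***(Limits on exact conditions)*** *Consider convergence from uninformative messages for factorizations satisfying (a)–(c).*

*(i) If it can be tested in polynomial time, then $\mathrm P=\mathrm{PSPACE}$.*

*(ii) If convergence, or its failure, always has a certificate verifiable in polynomial time, then $\mathrm{NP}=\mathrm{PSPACE}$.*

*(iii) If it is equivalent to the feasibility of an SDP, or of any system of polynomial equations and inequalities, constructible in polynomial time, then $\exists\mathbb R=\mathrm{PSPACE}$.*

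**Proof** See Appendix F. ∎

The same obstruction appears in the pairwise linear Gaussian model. Consider the factors

$$f_i\propto\exp\{-\tfrac12\zeta_i(x_i-\hat x_i)^2\},\qquad f_{ij}\propto\exp\{-\tfrac12\eta_{ij}(x_i-x_j)^2\},\qquad\zeta_i,\eta_{ij}>0,\tag{8}$$

which give a weighted form of consensus propagation (Moallemi and Van Roy, 2006). Li and Wu (2019, Theorem 10) prove convergence when $\alpha^{(0)}_{j\to i}\ge\eta_{ij}$, and the Fact covers all $\boldsymbol\alpha^{(0)}\ge\mathbf 0$. The full set of convergent initializations is hard to recognize.

**Corollary 7** ***(Initialization in the pairwise linear Gaussian model)*** *Given a model (8) of maximum degree at most $50$ and initial message precisions of either sign, it is PSPACE-hard to decide whether synchronous Gaussian BP converges.*

**Proof** See Appendix F. ∎

## 6. Conclusions

Under a general pairwise factorization, deciding whether synchronous Gaussian BP converges from uninformative messages is PSPACE-hard, and the robust form of the problem is PSPACE-complete. A user who can choose $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$ avoids this difficulty. That sufficient rule can be enlarged, but it cannot be made both exact and efficiently verifiable unless P = PSPACE.

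Our results concern BP as defined by its message integrals. They do not address the formal continuation of (2) through negative cavity precisions, or asynchronous schedules. The upper bound uses the tolerance $\sigma$, and we leave open whether the exact problem is decidable.

## Appendix A. Proof of Proposition 2

Put $\delta'=\delta/n$ and $b_{j\to i}=-|J_{ij}|-\delta'$. At $\mathbf q=\mathbf b$ we have $p_{j\to i}\ge\delta+|J_{ij}|-n\delta'=|J_{ij}|$. Hence

$$F(\mathbf b)\ge\mathbf b+\delta'.\tag{9}$$

A message into a leaf enters no cavity precision, so we disregard such messages for the moment. Let $\underline{\mathbf q}^{(l)}$ be the $\sigma$-run in which every error equals $-\sigma$. For $l\ge1$ all its entries are negative, and each entry under consideration occurs in a positive cavity precision. These entries therefore exceed $-J_{\max}$, and $\mathbf b-\underline{\mathbf q}^{(l)}\le J_{\max}$.

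Let $\mathbf q^{(l)}$ be a $(\sigma/2)$-run. We claim that $\mathbf q^{(l)}\ge(1-s_l)\underline{\mathbf q}^{(l)}+s_l\mathbf b$, where

$$s_0=0,\qquad s_{l+1}=\min\Big\{1,\ s_l+\frac{(1-s_l)\sigma+s_l\delta'}{2J_{\max}}\Big\}.$$

This is clear for $l=0$. If it holds for $l$, then monotonicity, concavity, (9) and $\sigma\le\delta'$ give

$$\begin{aligned}\mathbf q^{(l+1)}&\ge(1-s_l)(\underline{\mathbf q}^{(l+1)}+\sigma)+s_l(\mathbf b+\delta')-\sigma/2\\&\ge(1-s_l)\underline{\mathbf q}^{(l+1)}+s_l\mathbf b+\tfrac12\big((1-s_l)\sigma+s_l\delta'\big).\end{aligned}$$

Replacing $s_l$ by $s_{l+1}$ raises the convex combination by at most $(s_{l+1}-s_l)J_{\max}$, which is at most the last term. This proves the claim.

We have $s_1=\sigma/(2J_{\max})$ and $s_{l+1}\ge\min\{1,s_l(1+\delta'/(2J_{\max}))\}$. Since $\ln(1+x)\ge2x/3$ on $[0,1/2]$, condition (4) implies $s_{l-1}=1$. One more update and (9) give $\mathbf q^{(l)}\ge\mathbf b$ on all edges, including those into leaves.

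For the exact run, a further update gives $q_{j\to i}\ge-|J_{ij}|$. Absorb the current messages into the factors. The rest of the run is then BP from uninformative messages for a factorization with $\gamma_{ij}\le|J_{ij}|$. The choice $\gamma'_{ij}=|J_{ij}|$ is a convex decomposition, so the Fact gives convergence with exact means.

For the algorithm, first decrease $\sigma$ to at most $\delta/n$, which preserves the promise. Run (2) for a number of iterations satisfying (4), rounding each update down to a multiple of $\sigma/2$. Accept if there is no breakdown and the final vector is at least $\mathbf b$. Every Yes instance is accepted. If an instance is accepted, its exact run dominates the rounded run and, by (9), never breaks down. So no No instance is accepted. All numbers have polynomially many bits, by the first paragraph of Appendix E.

## Appendix B. Proof of Lemma 3

Write $\Phi=Q_md_m\cdots Q_1d_1\,\Psi(d_1,\dots,d_m)$, with $\Psi$ free of quantifiers. We first build an ordered list of Boolean sequences $z_1,\dots,z_M$ of two kinds:

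$$\begin{aligned}\text{gates:}\quad&z_k(t)=a(t)z_s(t)+b(t)\bar z_s(t),&&s<k,\\\text{registers:}\quad&z_k(t+1)=a(t)z_k(t)+b(t)\bar z_k(t),&&z_k(0)=0.\end{aligned}$$

In both cases $a$ and $b$ are constants or earlier literals. AND, OR and NOT are gates.

Start with $c_1=1$. For $k=1,\dots,m$, add the register $d_k(t+1)=\bar c_k(t)d_k(t)+c_k(t)\bar d_k(t)$ and the gate $c_{k+1}=c_k\wedge d_k$. Then $d_k(t)$ is the $k$th lowest binary digit of $t$. Add gates computing $e_0=\Psi(d_1,\dots,d_m)$.

For $k=1,\dots,m$, add the gates $a=d_k\vee e_{k-1}$ and $b=\bar d_k\wedge e_{k-1}$, and a register $r_k$ with these controls. This register copies $e_{k-1}$ when $d_k=0$ and keeps its value when $d_k=1$. Then add $e_k=r_k\vee e_{k-1}$ if $Q_k=\exists$, and $e_k=r_k\wedge e_{k-1}$ if $Q_k=\forall$.

Suppose that the lowest $k$ digits of $t$ are all $1$. The time $t'=t-2^{k-1}$ differs from $t$ only in digit $k$, and it is the last time before $t$ with $d_k=0$. Hence $r_k(t)=e_{k-1}(t')$. By induction on $k$, the bit $e_k(t)$ is the value of $Q_kd_k\cdots Q_1d_1\Psi$ at the remaining digits of $t$. End the list with $z_M=c_{m+1}\wedge e_m$. Then $z_M(t)=1$ exactly when $t\equiv T\pmod{2^m}$ and $\Phi$ is true.

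It remains to give every gate a delay of one step. Define

$$y_{k,j}(t)=z_k(t+j),\qquad0\le j\le M-k,$$

and order these bits by increasing $k$, then by decreasing $j$. Their updates are as follows.

- For $j<M-k$, we have $y_{k,j}(t+1)=y_{k,j+1}(t)$.
- If $z_k$ is a gate, $y_{k,M-k}(t+1)$ is given by that gate applied to bits $y_{k',M-k+1}(t)$ with $k'<k$.
- If $z_k$ is a register, $y_{k,M-k}(t+1)$ is given by the register rule applied to $y_{k,M-k}(t)$ and bits $y_{k',M-k}(t)$ with $k'<k$.

All these updates have the form (5). The bit $y_{k',j}$ can be read only by $y_{k',j-1}$ and by the bits $y_{k,M-k}$ with $k\in\{M-j,M-j+1\}$. The initial values are found by simulating the list for $M$ steps. The last bit is $y_{M,0}=z_M$.

## Appendix C. Proof of Lemma 4

**Construction.** Put $\Delta(c,d)=1+\theta-c-\theta^2d$ and $f=1/\Delta$. For bits $c$ and $d$, checking the four cases gives

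$$cd=\frac{f(c,d)+f(\bar c,0)+f(0,\bar d)-C_0}{C_1},\tag{10}$$

where $C_0=f(0,0)+f(1,0)+f(0,1)$ and

$$C_1=f(1,1)-f(1,0)-f(0,1)+f(0,0)=\frac1{1-\theta}-\frac{\theta^2}{(1+\theta)(1+\theta-\theta^2)}\ge1.$$

Take the cascade of Lemma 3, and regard its $2N$ literals as separate coordinates of a vector $\mathbf Y$. With $s=s(k)$, they are updated by

$$y_k\leftarrow a_ky_s+b_k\bar y_s,\qquad\bar y_k\leftarrow\bar a_ky_s+\bar b_k\bar y_s.$$

Write each of these four products as $cd$ with $d\in\{y_s,\bar y_s\}$. For each product, create three units with values $\Delta(c,d)$, $\Delta(\bar c,0)$ and $\Delta(0,\bar d)$. Also create the alarm unit $v_*$, with value $1-2y_N$.

Every unit now has a value $D_v(t)=\Delta_v(\mathbf Y(t))$, where $\Delta_v$ is affine with nonpositive linear coefficients. By (10), we have $\mathbf Y(t+1)=\Lambda\big((1/D_u(t))_u\big)$. Here $\Lambda$ is affine, and each of its coordinates depends on six units, with coefficient $1/C_1$. Composing $\Delta_v$ with $\Lambda$ gives (6). To give $v_*$ an outgoing arc, add a sink unit with $D(0)=1$ and $D(t+1)=2-1/D_{v_*}(t)$.

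**Parts (i) and (ii).** A unit reads at most two literals, and hence at most $12$ units. A product unit feeds one literal, which is read by at most $3\cdot12+1$ units. The alarm feeds only the sink. This proves (i).

Product units have values at least $\theta(1-\theta)\ge\theta/2$. The alarm and the sink have value $1$ as long as $y_N$ has remained $0$. Finally, $K_v\ge D_v(1)$ and $1<T$. This proves (ii).

**Part (iii).** Set $\xi=\frac14(100T\theta^{-2})^{-N}$. Define $\widetilde{\mathbf Y}(0)=\mathbf Y(0)$ and $\widetilde{\mathbf Y}(t+1)=\Lambda\big((1/\widetilde D_u(t))_u\big)$. By (7), every unit other than the sink satisfies $\widetilde D_v(t)\le\Delta_v(\widetilde{\mathbf Y}(t))+\xi$.

For a literal $c$, let $e(c)=\max\{0,c-\tilde c\}$ be its deficit at the time in question, and give constants deficit $0$. Let $E_k(t)=e(y_k)+e(\bar y_k)$. For a unit with exact value $D=\Delta(c,d)$, convexity of $1/x$ on $x>0$ gives

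$$\frac1D-\frac1{\widetilde D}\le\frac{\widetilde D-D}{D^2}\le\frac{e(c)+\theta^2e(d)+\xi}{D^2}.\tag{11}$$

Since $C_1\ge1$, the sum of the right-hand sides over the twelve units of bit $k$ bounds $E_k(t+1)$.

The literal $y_s$ is the second argument of four of these units: $\Delta(a_k,y_s)$, $\Delta(\bar a_k,y_s)$ and two copies of $\Delta(0,y_s)$. Exactly one has first argument $1$, and there $D\ge\theta(1-\theta)$. The other three have $D\ge1$. The total coefficient of $e(y_s)$ as a second argument is thus at most

$$(1-\theta)^{-2}+3\theta^2\le1+4\theta,$$

using $\theta\le1/8$. The same holds for $\bar y_s$. The first arguments are constants or literals of index less than $k$, and always $D\ge\theta/2$.

Put $M_0=\xi$ and $M_k=\xi+\max_{j\le k,\,t\le T}E_j(t)$. We have shown that

$$E_k(t+1)\le(1+4\theta)E_{s(k)}(t)+48\theta^{-2}M_{k-1},\qquad E_k(0)=0.$$

If $s(k)<k$, this gives $E_k(t)\le50\theta^{-2}M_{k-1}$. If $s(k)=k$, it gives $E_k(t)\le96T\theta^{-2}M_{k-1}$ for $t\le T$, because $(1+4\theta)^T<2$. In both cases $M_k\le100T\theta^{-2}M_{k-1}$, so $M_N\le1/4$. Since $y_N(T)=1$,

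$$\widetilde D_{v_*}(T)\le-1+2E_N(T)+\xi\le-1+2M_N\le-\tfrac12.$$

## Appendix D. Proof of Lemma 5

Take the network of Lemma 4 and a large integer $L$. The notation $O(\cdot)$ hides factors that do not depend on $L$, the iteration or the run. Each such factor is bounded by a fixed polynomial in $T$, $1/\xi$, $|\mathcal U|$, and the largest of the numbers $K_v$, $D_v(0)$ and $w_{uv}^{\pm1}$ over units and arcs. Therefore all inequalities below that require large $L$ hold for $L=2^{P(|\Phi|)}$, with $P$ a fixed polynomial. The model will have $n=30|\mathcal U|$ nodes, and we also require $L\ge2^n$.

We first construct a model and analyze its $L^{-2}$-runs. We rescale it at the end.

**The matrix.** For each $v\in\mathcal U$ and $\pi\in\mathbb Z_5$, create a node $(v,\pi)$, called a *cell* of phase $\pi$. It is *active* at iterations $l\equiv\pi$, where all congruences are modulo $5$.

For each arc $u\to v$ and each $\pi$, join $(u,\pi)$ to $(v,\pi+1)$. We call the first cell a predecessor of the second, and the second a successor of the first. Give this edge a rational entry $c_{uv}>0$ of polynomial length with $w_{uv}-L^{-2}\le c_{uv}^2\le w_{uv}$. The resulting graph is simple.

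Give each cell $i$ its own ring of five nodes, and join $i$ to one of them, its *hub* $a$. With $r_\pm=L^{17}\pm L^{11}$, the remaining entries of $\mathbf J$ are:

| Entry | Value |
|---|---|
| $J_{ii}$ and $J_{ia}$ | $L^{10}$ |
| each ring edge | $r_+r_-$ |
| diagonal at a ring node other than the hub | $r_+^2+r_-^2$ |
| $J_{aa}$ | $r_+^2+r_-^2+L^{10}+L^{-1}$ |

**Coordinates.** For a cell $i$, define the *load* $\lambda_i=q_{i\to a}+L^{10}$ and the *supply* $\mu_i=q_{a\to i}+L^{10}$. Let $S_i$ be the sum of $q_{j\to i}$ over neighboring cells $j$. Then

$$\nu_i=\mu_i+S_i,\qquad p_{i\to j}=\nu_i-q_{j\to i}.\tag{12}$$

Represent a clockwise ring message $q$ by $z=q+r_+^2$, and a counterclockwise one by $z=q+r_-^2$. We view these values as *tokens* that advance one edge per iteration. A token *arrives* when it is the message directed into the hub. Put

$$g_0(z)=\frac{L^{10}z}{L^{10}+z},\qquad g_\pm(z)=\frac{r_\pm^2z}{r_\mp^2+z}.$$

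Up to the error of at most $L^{-2}$, the update (2) reads

$$\lambda_i\leftarrow g_0(S_i),\qquad\mu_i\leftarrow g_0(L^{-1}+z+z'),\tag{13}$$

where $z,z'$ are the two arriving tokens, and

$$z\leftarrow\begin{cases}g_\pm(z+L^{-1}+\lambda_i)&\text{when the token passes the hub,}\\g_\pm(z)&\text{otherwise.}\end{cases}\tag{14}$$

The sign is $+$ for clockwise tokens. The cavity precisions of these updates are the denominators of $g_0$ and $g_\pm$. The belief precision at a ring node is the sum of its two incoming tokens, plus $L^{-1}+\lambda_i$ at the hub.

Each $g\in\{g_0,g_+,g_-\}$ is increasing for $z\ge-2L^4$. Direct subtraction gives the first estimate below, and monotonicity gives the second:

$$g(z)=z+O(L^{-2})\ \ (|z|\le2L^4),\qquad g(z)\ge\min\{z,2L^4\}-O(L^{-2})\ \ (z\ge-2L^4).\tag{15}$$

**The factorization.** By (3), it suffices to specify $\mathbf q^{(0)}$. For each cell $i=(v,\pi)$:

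- The two tokens that arrive at iterations $l\equiv\pi-1$ are called *live* and start at $K_v/2$. The other eight are called *idle* and start at $L^4$.
- The load starts at $0$.
- The supply starts at $D_v(0)+L^{-1}$ if $\pi=0$, and at $L^4$ otherwise.

Phases $0$ and $2$ are not consecutive, so every edge between cells has an endpoint of phase $1$, $3$ or $4$. Choose such an endpoint $j$, call the other endpoint $i$, and set

$$q^{(0)}_{j\to i}=-L^{-2},\qquad q^{(0)}_{i\to j}=-J_{ij}^2L^2.\tag{16}$$

All initial messages from cells to cells of phase $0$ or $2$ then equal $-L^{-2}$.

**Lower bounds.** Fix an $L^{-2}$-run and put $l_1=20L^3$. For a cell $i$, let

$$P_i=\mu_i+\sum_j\min\{q_{j\to i},0\},$$

with the sum over neighboring cells. By (12), $P_i$ is a lower bound for $\nu_i$ and for every cavity precision from $i$ toward a cell. We prove the following statement for all $l$ if $\Phi$ is false, and for $l<T$ if $\Phi$ is true.

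> $(H_l)$ All cavity and belief precisions at iteration $l$ are positive. An active cell $i=(v,\pi)$ has $P_i^{(l)}\ge D_v(l)$. A cell has $P_i^{(l)}\ge L^2$ if it is inactive or if $l\ge l_1$.

The initial values satisfy $(H_0)$. Let $l\ge1$, and assume the statement at all earlier iterations. The estimates in Steps 1 and 2 hold at all iterations $t\le l$. Their hidden factors cannot grow during the induction, because $(H_l)$ contains none.

*Step 1: messages between cells, and loads.* Let $i$ have phase $\pi$, and let $j$ be a neighboring cell. For $t\ge1$, the hypothesis and Lemma 4(ii) give $p^{(t-1)}_{j\to i}\ge\theta/2$. Hence $q^{(t)}_{j\to i}=O(1)$. Moreover,

$$q^{(t)}_{j\to i}=O(L^{-2})\quad\text{if $j$ is inactive at $t-1$, or if $t>l_1$.}\tag{17}$$

The neighbors of $i$ have phases $\pi\pm1$. So $S_i^{(t)}=O(L^{-2})$ whenever $t\equiv\pi-2$ or $t>l_1$. This includes the case $t=0$, $\pi=2$, by (16). By (13) and (15), the load is $O(L^2)$ at $t=1$ and $O(1)$ at all other times, and

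$$\lambda_i^{(t)}=O(L^{-2})\quad\text{if }t\equiv\pi-1\text{ or }t>l_1+1.\tag{18}$$

In particular, live tokens always meet a load of $O(L^{-2})$.

*Step 2: tokens.* Until its first arrival, a token changes by $O(L^{-2})$. Suppose that it arrives with value $z\ge0$ and meets load $\lambda$. By (14) and (15), its next five values are at least

$$\min\{z+L^{-1}+\lambda,\ 2L^4\}-O(L^{-2}).$$

When (18) applies, this is at least $\min\{z+1/(2L),L^4\}$. Thus a live token that has passed the hub $k$ times is at least

$$\min\Big\{\frac{K_v}2-O(L^{-2})+\frac k{2L},\ L^4\Big\}.\tag{19}$$

For an idle token, the quantity $\min\{z,L^4\}$ loses $O(L^2)$ in at most one lap, and $O(1)$ in each of at most $l_1$ other laps. It loses nothing in later laps. Idle tokens therefore stay above $L^4-O(L^3)\ge L^4/2$.

*Step 3: cells.* If $i$ is inactive at $l$, its supply comes from two idle tokens. If it is active and $l\ge l_1$, its supply comes from live tokens with $k\ge3L^3$ in (19). In both cases $\mu_i^{(l)}\ge2L^2$, so $P_i^{(l)}\ge2L^2-O(1)\ge L^2$.

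Now let $i=(v,\pi)$ be active at $l$. By (13), (15) and (19), we have $\mu_i^{(l)}\ge K_v+L^{-1}-O(L^{-2})$. A predecessor $(u,\pi-1)$ was active at $l-1$, so its message is at least $-w_{uv}/D_u(l-1)-L^{-2}$. Successors were inactive at $l-1$, so (17) applies to them. Hence

$$P_i^{(l)}\ge K_v-\sum_u\frac{w_{uv}}{D_u(l-1)}+L^{-1}-O(L^{-2})\ge D_v(l).$$

*Step 4: the remaining precisions.* All tokens are positive, and $S_i$ and $\lambda_i$ are $O(L^2)$. So the denominators in (13) and (14) are positive, as are the belief precisions at ring nodes other than hubs. At a hub, either both arriving tokens are idle or (18) applies. In both cases $z+z'+L^{-1}+\lambda_i>0$. This proves $(H_l)$, and with it part (i).

**Breakdown when $\Phi$ is true.** By $(H_{T-1})$ the run reaches iteration $T$, and Steps 1 and 2 apply through that iteration. Define

$$\widetilde D_v(l)=\nu^{(l)}_{(v,\ l\bmod5)},\qquad0\le l\le T.$$

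These numbers are at least $\theta/2$ for $l<T$, and $\widetilde D_v(0)\le D_v(0)+L^{-1}$. If $i=(v,\pi)$ is active at $l$ and $j$ is a successor, then (12), (16) and (17) give

$$p^{(l)}_{i\to j}=\widetilde D_v(l)+O(L^{-2}).\tag{20}$$

By (14), (15) and (18), a live token gains at most $2/L$ per iteration up to time $T$. So an active cell has $\mu_i^{(l)}\le K_v+O(L^{-1})$ for $1\le l\le T$. Now use (20) at iteration $l-1$ for its predecessors, (17) for its successors, and $c_{uv}^2\ge w_{uv}-L^{-2}$. This gives

$$\widetilde D_v(l)\le K_v-\sum_u\frac{w_{uv}}{\widetilde D_u(l-1)}+O(L^{-1}).$$

For large $L$, (7) holds, and Lemma 4 yields $\widetilde D_{v_*}(T)\le-1/2$. The active alarm cell has a successor. By (20), its cavity precision toward that successor is negative. This proves part (ii).

**Properties (a)–(c).** A cell has at most $12+37+1=50$ neighbors, and a ring node has at most three. This is (b).

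By $(H_0)$ and (3), all $\phi_i$ are positive. All entries of $\mathbf q^{(0)}$ are negative, so all $\gamma_{ij}$ are positive. The ratio $\gamma_{ij}\gamma_{ji}/J_{ij}^2$ equals $1$ on edges between cells, by (16). It equals $1-\mu_i^{(0)}L^{-10}\ge1-L^{-6}$ between a cell and its hub, and it is $1-O(L^{-30})$ on ring edges. Since $L\ge2^n$, property (c) holds.

Finally, let $\omega_i=L^{-5}$ for cells and $\omega_i=L^{-17}$ for ring nodes. Replace $J_{ij}$ by $\omega_i\omega_jJ_{ij}$, and $\gamma_{ij}$ by $\omega_i^2\gamma_{ij}$. In (2), this multiplies $q_{j\to i}$, $p_{i\to j}$ and $\nu_i$ by $\omega_i^2$. It preserves (b) and (c). With $\sigma=L^{-36}$, every $\sigma$-run of the rescaled model corresponds to an $L^{-2}$-run of the original, so (i) and (ii) are preserved too.

After rescaling, a cell has diagonal entry $1$, entries $O(L^{-10})$ toward other cells, and entry $L^{-12}$ toward its hub. Ring edges have entry $1-L^{-12}$. Ring diagonals equal $2+2L^{-12}$, with a further positive term of order $L^{-24}$ at hubs. All entries are nonnegative, and $\delta\ge3L^{-12}$. In particular $\sigma\le\delta/n$.

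Up to $O(L^{-10})$ in operator norm, $\mathbf J$ is block diagonal. Its blocks are $[1]$ and $2\mathbf I+\mathbf C$, where $\mathbf C$ is the adjacency matrix of the five-cycle. The eigenvalues of these blocks lie in $[2-2\cos(\pi/5),\,4]\subset[0.38,\,4]$. The condition number is therefore below $11$ for large $L$, which proves (a).

## Appendix E. Proof of Theorem 1

**Membership.** Run (2), rounding each update down to a multiple of $\sigma$. This is a $\sigma$-run. After the first update, every message is a nonpositive multiple of $\sigma$. All cavity precisions of the run thus have a common denominator of polynomial length, so every positive one is at least $2^{-\mathrm{poly}}$. By (2), all messages have magnitude at most $2^{\mathrm{poly}}$.

The rounded run is therefore a deterministic process whose states have polynomially many bits. If it breaks down at all, it does so before a state repeats. Simulating it with a counter of polynomial length decides this in polynomial space. It never breaks down on a Yes instance, and it always does on a No instance.

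**Hardness.** Apply Lemma 5 to $\Phi$. If $\Phi$ is true, we obtain a No instance. If $\Phi$ is false, no $\sigma$-run breaks down, and BP converges by Proposition 2, so we obtain a Yes instance. PSPACE is closed under complement, so the robust problem is PSPACE-hard on the class (a)–(c). The exact run converges if and only if $\Phi$ is false, which gives the last assertion.

## Appendix F. Proofs of Corollaries 6 and 7

Each hypothesis of Corollary 6, combined with the reduction in Appendix E, places a PSPACE-complete language in P, NP or $\exists\mathbb R$, respectively. All three classes are contained in PSPACE.

For Corollary 7, take $\mathbf J$ and $\boldsymbol\gamma$ from Lemma 5, and set

$$\eta_{ij}=J_{ij},\qquad\zeta_i=J_{ii}-\sum_{j\in\mathcal B_i}J_{ij}>0,\qquad\alpha^{(0)}_{j\to i}=\eta_{ij}-\gamma_{ij}.$$

The information matrix of (8) is $\mathbf J$ with its off-diagonal signs reversed. This changes neither $F$ nor $\delta$. The shifted initial precisions are $\alpha^{(0)}_{j\to i}-\eta_{ij}=-\gamma_{ij}$, so the precision runs are those of Lemma 5. If $\Phi$ is true, BP breaks down. If $\Phi$ is false, absorb the initial messages into the factors and apply Proposition 2 to obtain convergence.
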